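# Arbitrary Accuracy with a Fixed Number of Neurons: $2d+1$ Periodic Phases Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks activated by the elementary universal activation function (EUAF) approximate every continuous function on $[0,1]^d$ with a fixed number of neurons, and the periodic part of EUAF is indispensable for this. This paper determines how much periodicity is needed. We count the *phases* of a network, that is, the pre-activations of its periodic neurons up to additive constants. The other neurons may use any continuous o-minimal activations, such as ReLU, sigmoid, softsign or GELU, and all weights are unrestricted. We prove that universal approximation at a fixed size is possible with $2d+1$ phases and impossible with $2d$, however large the fixed size is. We also construct a universal network with only $2d+2$ EUAF neurons, which is optimal up to one neuron. The lower bound rests on a structure theorem for integer points: if the integer points of an o-minimal set are $d$-dimensional at large scales, then they contain a large $d$-dimensional arithmetic progression.

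## 1 Introduction

A network with a standard activation function has to grow as the required accuracy increases. Shen, Yang and Zhang (2022) removed this growth by joining a triangular wave to the softsign function. With the resulting activation, EUAF, one architecture is dense in $C([0,1]^d)$. In Section 3.2 of their paper they observe that most of its neurons do not use the periodic branch. They expect that a few EUAF neurons, placed in an otherwise conventional network, already give the same power, and they design their classification experiment accordingly. Their construction has order $d^2$ periodic neurons. In this paper we show that the number needed is $2d+1$ or $2d+2$, and that it is exactly $2d+1$ when neurons differing only in their biases are counted once.

### 1.1 Main Results

Let $\sigma_1(y)=\operatorname{dist}(y,2\mathbb Z)$ be the triangular wave and $\sigma_2(y)=y/(1+|y|)$ the softsign function. The EUAF $\sigma$ equals $\sigma_1$ on $[0,\infty)$ and $\sigma_2$ on $(-\infty,0)$.

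To cover the conventional activations at once, fix an o-minimal structure on the real field (see Section 2.2). We use two kinds of activation functions.

- An activation is **tame** if it is continuous and definable.
- An activation is of **periodic type**, with period $\omega>0$, if it is continuous and has the form $h(y,\{y/\omega\})$. Here $h$ is definable and $\{\cdot\}$ is the fractional part.

In the semialgebraic structure, ReLU and softsign are tame and EUAF is of periodic type. There is also a single o-minimal structure in which sigmoid, tanh, softplus, ELU, SiLU and GELU are tame and sine is of periodic type (van den Dries, Macintyre and Marker, 1994; Speissegger, 1999).

In a *network*, each hidden neuron applies a tame or periodic-type activation to an affine function of the input and of any earlier neurons. The output is affine. Two periodic neurons **share a phase** if they have the same period and their pre-activations differ by a constant, as in the pair $\cos y,\sin y$. The number of phases is the number of classes of this relation. It is at most the number of periodic neurons.

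For a finite set $\mathcal A$ of such activations, let $\mathscr H_d(\mathcal A,N,k)$ be the set of functions on $[0,1]^d$ realized with at most $N$ hidden neurons and at most $k$ phases. Weights and biases are arbitrary real numbers. Put

$$
f_*(x)=\sum_{m=1}^\infty 4^{-m}\sigma_1\big(2^{m^2}x_{i(m)}\big),\qquad i(m)\in\{1,\dots,d\},\quad i(m)\equiv m \pmod d .
$$

**Theorem 1.** *Let $d\ge1$.*

1. *For every o-minimal structure, every finite $\mathcal A$ and every $N$, the function $f_*$ is not in the uniform closure of $\mathscr H_d(\mathcal A,N,2d)$.*
2. *For $\mathcal A=\{\mathrm{ReLU},\sigma_2,\sigma\}$ and some $N=O(d^2)$, the set $\mathscr H_d(\mathcal A,N,2d+1)$ is dense in $C([0,1]^d)$.*

The network in part 2 reads $d$ of its phases twice. The next theorem shows that one additional neuron can replace all these second readings.

**Theorem 2.** *For each $d\ge1$ there is an architecture with $2d+2$ EUAF neurons, $d+1$ softsign neurons and finitely many ReLU neurons whose realizations are dense in $C([0,1]^d)$.*

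Thus the least number of EUAF neurons that makes a conventional network of fixed size universal is $2d+1$ or $2d+2$. We do not decide between these two values.

For the activations used in these constructions, the obstruction already appears for an entire function.

**Corollary 3.** *Suppose $\mathcal A$ consists of EUAF and finitely many continuous semialgebraic activations. Then, for every $N$, the function $e^{x_1}+\dots+e^{x_d}$ is not in the uniform closure of $\mathscr H_d(\mathcal A,N,2d)$.*

**Remark.** The proof of the lower bound allows arbitrary definable gates with several inputs, provided that the phases and the output are continuous on the cube. It therefore applies to formulas built from arithmetic operations, roots, $\exp$, $\log$, $\sin$, $\cos$ and the inverse trigonometric functions, with all subexpressions continuous on the cube. A universal formula of this kind needs $2d+1$ different arguments of $\sin$ and $\cos$. This is attained, because $\sigma_1(y)=\pi^{-1}\arccos(\cos\pi y)$, $\sigma_1(y+\frac12)=\pi^{-1}\arccos(-\sin\pi y)$ and $|y|=\sqrt{y^2}$.

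### 1.2 Related Work

Universal formulas of fixed size go back to Boshernitzan (1986) and Laczkovich and Ruzsa (2000). Maiorov and Pinkus (1999) obtained universal networks of fixed size with a specially constructed activation. Yarotsky (2021) and Shen, Yang and Zhang (2022) achieved this with elementary activations. Recent work bounds the parameter magnitudes of such networks (Fan et al., 2026; Li et al., 2026).

Less is known about necessary conditions. Yarotsky (2021) proved that piecewise Pfaffian activations are not universal at a fixed size, so some unbounded oscillation is required. Yarotsky (2023) excluded a class of networks with a single layer of transcendental activations. Maiti, Michelle and Yang (2024) showed that width $d$ is necessary.

The closest result is due to Cheng, Wang and Wang (2026). For $d\ge2$ they prove that the least total number of neurons, over all locally integrable activations, is $d+1$. Their optimal activation is discontinuous, and for $d=2$ they show that no continuous activation attains this count without skip connections. With the floor function, elementary networks of $d+2$ neurons are universal (Yarotsky, 2021; Cheng, Wang and Wang, 2026). Hence continuity cannot be dropped from Theorem 1.

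These lower bounds of order $d$ count all neurons. Theorem 1 gives the larger bound $2d+1$, and it counts only the periodic neurons, leaving any fixed number of conventional ones free.

The number $2d+1$ also occurs in the superposition theorem of Kolmogorov (1957), where it is optimal for $d\ge2$ (Sternfeld, 1985). That problem concerns exact representation with fixed inner functions, and we use neither result.

Several of our ingredients are known. Point fitting by an irrational winding is taken from Yarotsky (2021) and Proposition 7 of Shen, Yang and Zhang (2022). Covers by $d+1$ shifted families are classical (Ostrand, 1965). The colorings below are those of asymptotic dimension theory, and Lemma 8(a) is the usual finite union argument (Bell and Dranishnikov, 2008). Proposition 5 is related in spirit to the work of Pila and Wilkie (2006) on rational points and of Peterzil and Starchenko (2018) on asymptotic flats of definable sets. To our knowledge it is new.

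Section 2 fixes notation and states two auxiliary results, Theorem 4 and Proposition 5. Section 3 proves the main results, assuming Theorem 4. Section 4 derives Theorem 4 from Proposition 5, which is proved in Section 5. Section 6 concludes.

## 2 Notations and Proof Ideas

### 2.1 Notations

- $|\cdot|$ is the Euclidean norm, $B(p,R)$ is a closed ball, and $N_R(S)=\bigcup_{p\in S}B(p,R)$. The floor of a vector is taken coordinatewise.
- We write $a_+=\max\{a,0\}$, and $\operatorname{clip}(a,b)=\max\{-b,\min\{a,b\}\}$ for $b\ge0$.
- An **$r$-chain** is a finite sequence of points whose consecutive distances are at most $r$. The **$r$-components** of a set are the classes of points joined by $r$-chains in that set.
- A set $X\subseteq\mathbb R^k$ is **$(r,D)$-colorable** if it can be colored with $d$ colors so that every monochromatic $r$-chain has diameter at most $D$.
- For an integer $M\ge1$, an **$M$-grid** is a set
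$$\Big\{n+\sum_{i=1}^d m_ie_i:\ m\in\{0,\dots,M\}^d\Big\},$$
where $n\in\mathbb Z^k$ and $e_1,\dots,e_d\in\mathbb Z^k$ are linearly independent.

### 2.2 Facts about Definable Sets

An o-minimal structure is a collection of subsets of the spaces $\mathbb R^n$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals. A map is definable if its graph is. A *definable family* is the family of fibers of one definable set. Sets described by a first-order formula in terms of definable families again form a definable family.

We use the following facts.

**(F1) Cell decomposition** (van den Dries, 1998).

- The members of a definable family have boundedly many connected components. Each component is connected by piecewise $C^1$ paths. Finitely many definable partial maps of the parameter select a point in every component.
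- An infinite definable set contains a definable regular $C^1$ arc.
- Definable maps do not increase dimension. For $S\neq\emptyset$, the frontier $\overline S\setminus S$ has smaller dimension than $S$. The boundary of a definable subset of $\mathbb R^j$ has dimension less than $j$.
- If $\dim S\le j$, the points of $S$ near which it is not a $j$-dimensional $C^1$ submanifold form a set of dimension less than $j$.
- If $S\subseteq\mathbb R^{d+1}$ has dimension at most $d$, every nonempty open subset of $\mathbb R^d$ contains an open ball over which $S$ is a finite union of disjoint graphs of continuous definable functions.

**(F2) Hausdorff limits** (Lion and Speissegger, 2004; van den Dries, 2005). Consider a definable family of nonempty compact subsets of a fixed ball, all of dimension at most $j$. Its closure in the Hausdorff metric is again a definable family of sets of dimension at most $j$.

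**(F3) Flat pieces.** Let $\epsilon>0$, and let $S$ range over a definable family of sets of dimension at most $j$. Then $S$ is the union of a set of dimension less than $j$ and boundedly many graphs $\{v+h(v):v\in O\}$. Here $O$ is open in a $j$-dimensional linear subspace $V$, and $h:O\to V^\perp$ is $\epsilon$-Lipschitz. All the pieces range over definable families.

Fact (F3) follows from the theorem of Kurdyka and Parusiński (2006). It states that a definable family splits into finitely many definable families in whose members any two points are joined by a path of length at most $C$ times their distance, with $C$ depending only on the ambient dimension. To deduce (F3), first split the smooth part of $S$ so that the tangent spaces of each piece are very close to one $V$, and then apply that theorem. Every chord of a resulting piece is nearly parallel to $V$, so the piece is an $\epsilon$-Lipschitz graph. Finally, discard the part lying over the boundary of its domain.

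### 2.3 Key Ideas of Proving Theorem 1

The upper bound uses $d$ phases to locate the input in a fine grid. Each of the other $d+1$ phases reads a table of function values. A table gives a useless value while its address moves from one cell to the next, but at every input at least one of the $d+1$ addresses is valid.

For the lower bound we keep only one property of networks: once the integer parts of the phases are known, the rest of the computation is definable.

Call a set of continuous functions $\varphi_\theta$ on $[0,1]^d$, indexed by an arbitrary subset of $\mathbb R^m$, a **$k$-phase family** if there are continuous maps $z_\theta:[0,1]^d\to\mathbb R^k$ and a definable family of sets $\Gamma(\theta,u)\subseteq\mathbb R^{d+1}$, $(\theta,u)\in\mathbb R^m\times\mathbb R^k$, such that

$$
\Gamma(\theta,n)=\big\{(x,\varphi_\theta(x)):\ \lfloor z_\theta(x)\rfloor=n\big\}\quad\text{for every index }\theta\text{ and every }n\in\mathbb Z^k. \tag{1}
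$$

**Theorem 4.** *If $f$ is a uniform limit of members of a $k$-phase family with $k\le2d$, then the graph of $f$ has an infinite definable subset.*

To see the idea, suppose the graph has no such subset. Then the connected pieces of the sets (1) must be small. By the Lebesgue covering theorem, their labels $n$ form a set that is $d$-dimensional at large scales. The next proposition turns this topological information into arithmetic information.

**Proposition 5.** *Let $\mathcal T$ be a definable family of subsets of $\mathbb R^k$. For all $M\ge1$ and $r>0$ there is $D$ such that, for every $T\in\mathcal T$, the set $T\cap\mathbb Z^k$ contains an $M$-grid of diameter at most $D$ or is $(r,D)$-colorable.*

Along the $d$ directions of a large grid, o-minimality makes integrality irrelevant. Only $k-d$ coordinates of the label then remain to describe the point $(x,f(x))\in\mathbb R^{d+1}$. This forces $k-d\ge d+1$.

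## 3 Detailed Proofs of Theorems 1 and 2

### 3.1 Proof of Theorem 1(1) and Corollary 3

We assume Theorem 4 in this subsection.

**Step 1: Networks form phase families.**

For fixed $\mathcal A$ and $N$ there are finitely many ways to assign activations to the neurons and to partition the periodic neurons into $k\le2d$ phases. Fix one of them.

Let $z_j$ be the pre-activation of the first neuron of class $j$, divided by its period $\omega$. It is continuous. Each neuron of that class has pre-activation $y=\omega(z_j+\beta)$ for a constant $\beta$. Let $\theta$ consist of all weights, all biases and all the numbers $\{\beta\}$.

For $u\in\mathbb R^k$, evaluate the network in order with two changes. When $z_j$ is computed, discard the input $x$ unless $z_j-u_j\in[0,1)$. At each neuron of class $j$, output

$$h\big(y,\{z_j-u_j+\{\beta\}\}\big).$$

The outer fractional part is taken only on $[0,2)$, so the modified computation is definable in $(\theta,u,x)$. Let $\Gamma(\theta,u)$ be its graph over the inputs in $[0,1]^d$ that are not discarded.

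If $u=n\in\mathbb Z^k$, induction over the neurons shows that the modified and original computations agree until an input is discarded. An input survives exactly when $\lfloor z(x)\rfloor=n$. This proves (1).

Hence $\mathscr H_d(\mathcal A,N,2d)$ is a finite union of phase families. By Theorem 4 and (F1), the graph of any $f$ in its closure contains a definable regular $C^1$ arc. The projection of this arc to the cube is not constant. After shortening the arc we can therefore parametrize it by one coordinate $x_i=\xi$. Thus $x(\xi)$ and $f(x(\xi))$ are definable and Lipschitz on an interval.

**Step 2: The graph of $f_*$ has no such arc.**

Take a large $m$ with $i(m)=i$, and two consecutive multiples of $2^{-m^2}$ in this interval. Between them, the $m$-th term of $f_*$ changes by exactly $4^{-m}$. The later terms change by at most $4^{-m}/3$ in total. The earlier terms change by

$$O\Big(2^{-m^2}\sum_{l<m}4^{-l}2^{l^2}\Big)=O(m16^{-m}).$$

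So $f_*$ changes by at least $4^{-m}/2$, which contradicts the Lipschitz bound $O(2^{-m^2})$.

**Step 3: The exponential sum.**

In the setting of Corollary 3, the structure can be taken to be semialgebraic. After shortening the arc again, the functions $x_l(\xi)$ and $\sum_le^{x_l(\xi)}$ are analytic and algebraic.

Group the $x_l$ modulo additive constants. In the sum, each class then has a positive coefficient, and the class of $x_i=\xi$ is not constant. But exponentials of algebraic functions that are distinct modulo constants are linearly independent over the algebraic functions (Ax, 1971). This is a contradiction. ∎

### 3.2 Proof of Theorem 1(2)

Steps 1–3 will be used again for Theorem 2, so we carry them out for the following data, which depend only on $d$:

- a finite set $\Theta\subseteq[0,1]$ containing $0$ and $1$;
- sets $[0,1]^d=\Sigma_0\supseteq\Sigma_1\supseteq\dots\supseteq\Sigma_{d+1}=\emptyset$, where $\Sigma_j$ is a finite union of convex polytopes of dimension at most $d-j$.

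Let $\Delta_j(t)$ be the distance from $t$ to $\Sigma_j$ in the maximum norm, with $\Delta_j=1$ if $\Sigma_j$ is empty. It is continuous and piecewise linear, so a fixed ReLU network computes it (Arora et al., 2018). On a bounded range one EUAF neuron computes $\sigma_1$, after a large even integer is added to its bias.

By rescaling, assume that $f$ takes values in $[0,1]$. Extend it to $\mathbb R^d$ by projecting onto the cube. Given $\varepsilon>0$, choose $K$ so that $|f(x)-f(x')|\le\varepsilon$ whenever $\|x-x'\|_\infty\le2/K$.

Put $u=Kx$. The first $d$ EUAF neurons compute $t_i=\sigma(u_i)$. Then

$$u_i=2n_i+s_it_i,\qquad n_i\in\mathbb Z,\quad s_i\in\{-1,1\},$$

and the sign $s_i$ is unique when $0<t_i<1$.

**Step 1: Build a table.**

Let $\Lambda$ be the finite set of points of $[-2,K+2]^d$ whose coordinates all lie in $2\mathbb Z\pm\Theta$. Choose a linear function $\ell$ that is injective on $\Lambda$.

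Choose $\alpha$ so that $\alpha+\ell\ge1$ on $[-2,K+2]^d$ and the numbers $1/(\alpha+\ell(p))$, $p\in\Lambda$, are rationally independent. The second requirement excludes only countably many $\alpha$, because each nontrivial rational combination is a nonzero rational function of $\alpha$.

By Kronecker's theorem there is $w$ for which

$$G(a)=\frac{w}{\alpha+\ell(a)}=w\big(1+\sigma_2(1-\alpha-\ell(a))\big)$$

satisfies $|\sigma_1(G(p))-f(p/K)|<\varepsilon$ for all $p\in\Lambda$. By continuity there is $\eta\in(0,1)$ such that this inequality persists when $G(p)$ is replaced by $G(a)$ with $\|a-p\|_\infty\le\eta$.

Call $a$ an *address* of $x$ if $\|a-u\|_\infty\le1$ and $\|a-p\|_\infty\le\eta$ for some $p\in\Lambda$. Every address satisfies

$$|\sigma_1(G(a))-f(x)|\le2\varepsilon. \tag{2}$$

**Step 2: Choose $d+1$ regions that cover the cube.**

We choose $\eta_0,\dots,\eta_d\in(0,\eta)$ successively, and set

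$$C_j=\{t\in[0,1]^d:\ \operatorname{dist}(t_i,\Theta)=\eta_j\text{ for some }i\},$$

$$Z_0=[0,1]^d,\qquad Z_{j+1}=Z_j\cap(\Sigma_{j+1}\cup C_j).$$

Suppose $Z_j$ is a finite union of polytopes of dimension at most $d-j$. For all but finitely many $\eta_j$, none of the hyperplanes forming $C_j$ contains one of these polytopes. With such a choice, $Z_{j+1}$ is a finite union of polytopes of dimension at most $d-j-1$. Therefore $Z_{d+1}=\emptyset$.

It follows that the continuous functions

$$g_j(t)=\min\Big\{\Delta_{j+1}(t),\ \min_i\big|\operatorname{dist}(t_i,\Theta)-\eta_j\big|\Big\},\qquad j=0,\dots,d,$$

have no common zero. Choose $\kappa>0$ with $\max_jg_j\ge3\kappa$ on $[0,1]^d$.

**Step 3: Compute addresses and combine the table values.**

Suppose the network has computed continuous functions $E_{i,j}(x)$ such that

$$s_iE_{i,j}(x)>0\quad\text{whenever }t\notin\Sigma_{j+1}\text{ and }t_i\notin\Theta. \tag{3}$$

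Define $a_j\in\mathbb R^d$ by

$$a_{j,i}=u_i-\operatorname{clip}\Big(B_jE_{i,j},\ \min\big\{t_i,\ B_j(\operatorname{dist}(t_i,\Theta)-\eta_j)_+\big\}\Big).$$

Always $\|a_j-u\|_\infty\le1$. On the compact set $\{x:g_j(t)\ge2\kappa\}$, each coordinate falls into one of two cases.

- If $\operatorname{dist}(t_i,\Theta)\le\eta_j$, then $a_{j,i}=u_i$, which is within $\eta$ of $2\mathbb Z\pm\Theta$.
- Otherwise $\operatorname{dist}(t_i,\Theta)\ge\eta_j+2\kappa$. On this compact subset, (3) bounds $s_iE_{i,j}$ below by a positive number. For large $B_j$ we get $a_{j,i}=u_i-s_it_i\in2\mathbb Z$.

So $a_j$ is an address of $x$ wherever $g_j\ge2\kappa$.

Let $y_j(x)\in[0,1]$ be any function that equals $\sigma_1(G(a_j))$ wherever $g_j\ge2\kappa$, and put

$$\varphi=\max_{0\le j\le d}\big(y_j-(3-g_j/\kappa)_+\big).$$

A term with $g_j<2\kappa$ is at most $0\le f(x)$. Every other term is at most $f(x)+2\varepsilon$ by (2). A term with $g_j\ge3\kappa$ exists, and it is at least $f(x)-2\varepsilon$. Hence $\|\varphi-f\|_\infty\le2\varepsilon$.

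**Step 4: Read the signs and count the phases.**

Take $\Theta=\{0,1\}$ and $\Sigma_1=\emptyset$. The functions $E_{i,j}=\sigma(u_i+\frac12)-\frac12$ satisfy (3), and each of these neurons shares a phase with $t_i$. Take $y_j=\sigma_1(G(a_j))$ everywhere.

The network has $d+(d+1)$ phases. The displayed formulas use $O(d^2)$ neurons, and only their weights and biases depend on $f$ and $\varepsilon$. ∎

### 3.3 Proof of Theorem 2

We must now obtain the signs $s_i$ from one extra neuron. That neuron determines them outside a set of codimension one. Near this set the first table neuron is not needed, so it can take over the detection of signs, and so on. The next lemma provides the detectors.

**Lemma 6.** *There are $\Theta$ and $\Sigma_0,\dots,\Sigma_{d+1}$ as in Section 3.2, and $c_l\in\mathbb Z^d$, $b_l\in\mathbb R$ for $0\le l\le d$, with the following property. Put*

$$\psi_l(s,t)=\sigma_1\Big(b_l+\sum_ic_{l,i}s_it_i\Big),\qquad s\in\{-1,1\}^d.$$

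*If $t\in\Sigma_l\setminus\Sigma_{l+1}$ and $\psi_l(s,t)=\psi_l(s',t)$, then $s_i=s_i'$ for every $i$ with $t_i\notin\Theta$.*

*Proof of Theorem 2, assuming Lemma 6.* Apply Steps 1–3 of Section 3.2 to these data. Write $q_l=b_l+c_l\cdot u$ for $l\le d$, and $q_{d+1}=0$. Since $c_l$ is an integer vector, $\sigma_1(q_l)=\psi_l(s,t)$ for $l\le d$.

Besides $t_1,\dots,t_d$, we use the $d+2$ EUAF neurons

$$v_0=\sigma_1(q_0),\qquad v_{j+1}=\sigma_1\Big(q_{j+1}+\operatorname{clip}\big(G(a_j)-q_{j+1},\ B_j'(\Delta_{j+1}(t)-\kappa)_+\big)\Big),\quad 0\le j\le d.$$

For $l\le d$ we have $v_l=\psi_l(s,t)$ wherever $\Delta_l\le\kappa$. For large $B_j'$ we have $v_{j+1}=\sigma_1(G(a_j))$ wherever $g_j\ge2\kappa$. So we can take $y_j=v_{j+1}$.

It remains to compute $E_{i,j}$ from $t,v_0,\dots,v_j$. Define

$$R^\pm_{i,l}=\min_{s':\,s_i'=\pm1}|v_l-\psi_l(s',t)|,\qquad E_{i,j}=\sum_{l=0}^j\operatorname{clip}\big(R^-_{i,l}-R^+_{i,l},\ (\kappa-\Delta_l(t))_+\big).$$

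Each $\psi_l(s',\cdot)$ is a fixed continuous piecewise linear function on $[0,1]^d$. These formulas therefore need only a fixed number of ReLU neurons.

Suppose $t_i\notin\Theta$. A summand can be nonzero only if $\Delta_l<\kappa$. In that case the minimum belonging to the true sign $s_i$ is zero. So every summand is zero or has sign $s_i$.

If also $t\notin\Sigma_{j+1}$, then $t\in\Sigma_l\setminus\Sigma_{l+1}$ for some $l\le j$. For this $l$, Lemma 6 shows that the minimum belonging to the wrong sign is positive, so the $l$-th summand is nonzero. This proves (3).

The architecture is independent of $f$ and $\varepsilon$. It has $2d+2$ EUAF neurons and one softsign neuron for each $G(a_j)$. ∎

*Proof of Lemma 6.* Start with $\Theta=\{0,1\}$, and suppose $\Sigma_l$ is given as a finite union of polytopes $P$. Whenever a coordinate is constant on one of these polytopes, add its value to $\Theta$.

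For $\lambda\in\{-1,0,1\}^d$ write $L_\lambda(t)=\sum_i\lambda_ic_{l,i}t_i$. Choose $c_l\in\mathbb Z^d$ so that $L_\lambda$ is nonconstant on $P$ whenever $\lambda_i\neq0$ for some coordinate $i$ that varies on $P$. This requires avoiding only finitely many hyperplanes. Choose $b_l$ so that no $L_\lambda+b_l$ is identically equal to an integer on any $P$.

Let $\Sigma_{l+1}$ be the union of the sets

$$\{t\in P:\ L_\lambda(t)\in\mathbb Z\cup(\mathbb Z-b_l)\}$$

over all pairs $(P,\lambda)$ for which $L_\lambda$ is nonconstant on $P$. These sets are finite unions of proper hyperplane sections of $P$, so $\dim\Sigma_{l+1}\le d-l-1$.

Now let $t\in P\setminus\Sigma_{l+1}$ and $\psi_l(s,t)=\psi_l(s',t)$. Since $\sigma_1(y)=\sigma_1(y')$ means $y\equiv\pm y'\pmod2$, we have

$$L_{(s+s')/2}(t)+b_l\in\mathbb Z\qquad\text{or}\qquad L_{(s-s')/2}(t)\in\mathbb Z.$$

The first alternative is excluded by the choice of $b_l$ and $\Sigma_{l+1}$. The second forces $L_{(s-s')/2}$ to be constant on $P$. Then every coordinate with $s_i\ne s_i'$ is constant on $P$, and its value lies in $\Theta$. ∎

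## 4 Proof of Theorem 4

We assume Proposition 5 in this section. The following lemma explains why integrality does not matter along a large grid.

**Lemma 7.** *For every definable family of subsets of $\mathbb R^d$ there is $M\ge1$ such that each member containing a real translate of $\{0,\dots,M\}^d$ contains a point of $\mathbb Z^d$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. For a member $E$, let $E'\subseteq\mathbb R^{d-1}$ be the set of points over which the vertical slice of $E$ contains a closed interval of length $1$. The sets $E'$ form a definable family.

The slices have boundedly many components. So, for large $M$, if $E$ contains a translate of $\{0,\dots,M\}^d$, then $E'$ contains a translate of $\{0,\dots,M\}^{d-1}$. By induction $E'$ contains an integer point. The slice over that point contains an integer. ∎

*Proof of Theorem 4.* Appending zero coordinates to $z_\theta$, we may assume $k=2d$. Let $\varphi_{\theta_\nu}\to f$ uniformly, and let $\mathcal G$ be the graph of $f$. Suppose, for a contradiction, that every definable subset of $\mathcal G$ is finite.

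**Step 1: Definable sets near $\mathcal G$ have small components.**

Let $E_\nu$ be members of one definable family, with $\sup_{p\in E_\nu}\operatorname{dist}(p,\mathcal G)\to0$. We claim that the largest diameter of a connected component of $E_\nu$ tends to $0$.

Otherwise, along a subsequence, $E_\nu$ has a component of diameter at least some $c>0$. Along a further subsequence, the closures of these components and the closures of the $E_\nu$ converge in the Hausdorff metric. The second limit is a subset of $\mathcal G$, and it is definable by (F2). It contains the first limit, which is connected and has diameter at least $c$. So it is infinite, a contradiction.

**Step 2: There are grids near every point of $\mathcal G$.**

Consider the definable family

$$T(\theta,p,\delta)=\{u\in\mathbb R^k:\ \Gamma(\theta,u)\cap B(p,\delta)\ne\emptyset\},\qquad p\in\mathbb R^{d+1},\ \delta>0.$$

Take $M$ from Lemma 7 for the family

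$$\Big\{\xi\in\mathbb R^d:\ u+\sum_i\xi_ie_i\in T(\theta,p,\delta)\Big\}, \tag{4}$$

in which $u,e_1,\dots,e_d\in\mathbb R^k$ are parameters too. Then take $D$ from Proposition 5 for the family $T$, this $M$, and $r=\sqrt k$. Neither $M$ nor $D$ depends on $\theta$, $p$ or $\delta$.

Fix $p\in\mathcal G$ and $\delta>0$. We show that $T(\theta_\nu,p,\delta)$ contains an $M$-grid of diameter at most $D$ for all large $\nu$.

Choose a closed cube $Q\subseteq[0,1]^d$ of positive side length over which the graph of $f$ lies in $B(p,\delta/2)$. For large $\nu$, the finite set $X=\{\lfloor z_{\theta_\nu}(x)\rfloor:x\in Q\}$ lies in $T(\theta_\nu,p,\delta)$. If there is no such grid, $X$ is $(r,D)$-colorable. Fix such a coloring. For each $r$-component $Y$ of a color class, put

$$Q_Y=\overline{\{x\in Q:\ \lfloor z_{\theta_\nu}(x)\rfloor\in Y\}}.$$

If $x\in Q_Y$, continuity gives $z_{\theta_\nu}(x)\in n+[0,1]^k$ for some $n\in Y$. Hence $Q_Y$ and $Q_{Y'}$ are disjoint when $Y\ne Y'$ have the same color. Each $Q_Y$ is definable by (1), so it has finitely many connected components.

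All these components form a finite closed cover of $Q$ in which no point is covered more than $d$ times. By the Lebesgue covering theorem, one of them meets two opposite faces of $Q$. The graph of $\varphi_{\theta_\nu}$ over this component is connected, and its diameter is at least the side length of $Q$. For some $n\in\mathbb Z^k$ it is contained in

$$E_\nu=\overline{\bigcup_{e\in\mathbb Z^k,\ |e|\le D}\Gamma(\theta_\nu,n+e)}.$$

The sets $E_\nu$ belong to one definable family and lie in the graphs of the $\varphi_{\theta_\nu}$. By Step 1, this can happen for only finitely many $\nu$, as claimed.

Since $T(\theta,p',\delta/2)\subseteq T(\theta,p,\delta)$ for $|p-p'|\le\delta/2$, compactness of $\mathcal G$ makes the conclusion uniform in $p$. So there are $\delta_\nu\to0$ such that, for all large $\nu$,

$$T(\theta_\nu,p,\delta_\nu)\text{ contains an }M\text{-grid of diameter at most }D\text{ for every }p\in\mathcal G. \tag{5}$$

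**Step 3: The graph lies in a definable set of dimension at most $d$.**

There are finitely many linearly independent tuples $\mathbf e=(e_1,\dots,e_d)$ of integer vectors of length at most $D$. For such a tuple let $W$ be its span. For $c\in W^\perp$ define

$$F_{\mathbf e}(\theta,\delta,c)=\Big\{p:\ \exists u\in c+W\ \ \forall m\in\{0,\dots,M\}^d,\ \ u+\sum_im_ie_i\in T(\theta,p,\delta)\Big\}.$$

These sets form a definable family. Call $c$ *integral* if $c+W$ contains a point of $\mathbb Z^k$. By (5), for large $\nu$ the sets $F_{\mathbf e}(\theta_\nu,\delta_\nu,c)$ with integral $c$ cover $\mathcal G$.

Conversely, let $n\in(c+W)\cap\mathbb Z^k$ and $p\in F_{\mathbf e}(\theta_\nu,\delta_\nu,c)$. The set (4) with $u=n$ contains a translate of $\{0,\dots,M\}^d$, so it contains an integer point. Thus $T(\theta_\nu,p,\delta_\nu)$ meets $\mathbb Z^k$. By (1),

$$\operatorname{dist}(p,\mathcal G)\le\delta_\nu+\|\varphi_{\theta_\nu}-f\|_\infty.$$

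Step 1 therefore applies to any choice of one such set for each $\nu$. It gives $\beta_\nu\to0$ such that all components of all sets $F_{\mathbf e}(\theta_\nu,\delta_\nu,c)$ with integral $c$ have diameter at most $\beta_\nu$.

By (F1), finitely many definable maps of $(\theta,\delta,c)$ select a point in each component of each $F_{\mathbf e}(\theta,\delta,c)$. Let $S_\nu$ be the set of points selected at $(\theta_\nu,\delta_\nu)$, as $\mathbf e$ varies and $c$ ranges over all of $W^\perp$. The sets $S_\nu$ belong to one definable family, and

$$\dim S_\nu\le\dim W^\perp=k-d=d,\qquad\mathcal G\subseteq N_{\beta_\nu}(S_\nu).$$

Intersect $\overline{S_\nu}$ with a fixed ball containing $N_1(\mathcal G)$, and pass to a Hausdorff limit $S$ along a subsequence. By (F2), $S$ is definable and $\dim S\le d$. Also $\mathcal G\subseteq S$.

Over some open ball in $(0,1)^d$, the set $S$ is a finite union of disjoint graphs of continuous definable functions. Since $f$ is continuous and the ball is connected, $f$ equals one of these functions there. So $\mathcal G$ has an infinite definable subset, a contradiction. ∎

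## 5 Proof of Proposition 5

Fix $M$. Call $X\subseteq\mathbb Z^k$ **$D$-free** if it contains no $M$-grid of diameter at most $D$. Call a collection of subsets of $\mathbb Z^k$ **good** if for every $r$ there is $D$ such that each $D$-free member is $(r,D)$-colorable. Any larger $D$ then works too. Proposition 5 says that $\{T\cap\mathbb Z^k:T\in\mathcal T\}$ is good.

Freeness and colorability pass to subsets. A set is $(r,D)$-colorable if each of its $r$-components is. We need two lemmas, which are proved in Sections 5.1 and 5.2.

**Lemma 8.**

- **(a)** *If $A$ is $(r,D_1)$-colorable and $A'$ is $(D_1+2r,D_2)$-colorable, then $A\cup A'$ is $(r,D_2+2D_1+2r)$-colorable.*
- **(b)** *For fixed $m$, the unions of at most $m$ members of a good collection form a good collection.*
- **(c)** *Let $\mathcal Y$ be good and $r>0$. There are $\rho\ge1$ and $D$ with the following property. Suppose $A\subseteq X\subseteq\mathbb Z^k$, the set $X$ is $D$-free, and for each $n\in A$ some $Y\in\mathcal Y$ satisfies $A\cap B(n,\rho)\subseteq Y\subseteq X$. Then $A$ is $(r,D)$-colorable.*
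- **(d)** *Let $S$ range over a definable family of sets of dimension less than $d$. For all $R,r>0$ there is $D$ such that every $N_R(S)$ is $(r,D)$-colorable.*

**Lemma 9.** *Let $Y$ range over a definable family of subsets of $\mathbb R^j$, where $j\ge d$, and let $\rho,\eta>0$. There are $R$ and a definable family of sets $S$ of dimension less than $d$, with the same parameters as $Y$, such that the following holds. For every $u\in Y\setminus N_R(S)$, some $d$-dimensional linear subspace $V$ satisfies*

$$u+\big(V\cap B(0,\rho)\big)\subseteq N_\eta(Y). \tag{6}$$

*Proof of Proposition 5.* We use induction on an upper bound $j$ for the dimensions of the members of $\mathcal T$. For $j<d$, Lemma 8(d) applies. Let $j\ge d$, and assume the proposition for all definable families of dimension less than $j$. We enlarge the class of admissible families in three steps. In each step $r$ is given and $X=T\cap\mathbb Z^k$.

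**Step 1: Each $T$ lies in a translate of one fixed $j$-dimensional subspace $U$ spanned by integer vectors.**

Let $H$ be this translate, and let $\partial T$ be the boundary of $T$ in $H$. It is closed and has dimension less than $j$. We treat separately the points of $X$ that are very close to $\partial T$ and the remaining points.

Let $\mathcal L$ be the Hausdorff closure of the family of nonempty sets

$$\lambda^{-1}(\partial T-u)\cap B(0,2),\qquad T\in\mathcal T,\ u\in\mathbb R^k,\ \lambda>0.$$

By (F2), $\mathcal L$ is a definable family of sets of dimension less than $j$. By induction, the collection

$$\mathcal Y=\{T\cap(u+\lambda L)\cap\mathbb Z^k:\ T\in\mathcal T,\ L\in\mathcal L,\ u\in\mathbb R^k,\ \lambda>0\}$$

is good. Take $\rho$ and $D_1$ from Lemma 8(c). For $\eta\in(0,1)$ put

$$A=\{n\in X:\operatorname{dist}(n,\partial T)\le\eta\},\qquad Y=\{u\in T:\operatorname{dist}(u,\partial T)>\eta\},$$

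where the distance to the empty set is infinite.

We claim that one $\eta$ has the following property for all $T$ and all $n\in A$: the set $A\cap B(n,\rho)$ lies in $n+\rho L$ for some $L\in\mathcal L$.

If not, take counterexamples $(T_i,n_i)$ with $\eta_i\to0$. The set $\mathbb Z^k\cap B(0,\rho)$ is finite, so we may assume that the patterns $(A_i-n_i)\cap B(0,\rho)$ all equal one set $P$. Every point of $P/\rho$ is within $\eta_i$ of $\rho^{-1}(\partial T_i-n_i)\cap B(0,2)$. A subsequence of these compact sets converges to some $L\in\mathcal L$, and then $P\subseteq\rho L$. This contradiction proves the claim.

Fix such an $\eta$. By Lemma 8(c), $A$ is $(r,D_1)$-colorable whenever $X$ is $D_1$-free.

We turn to $Y$. By its definition,

$$H\cap N_\eta(Y)\subseteq T. \tag{7}$$

The set $U\cap\mathbb Z^k$ is a full lattice in $U$. Dirichlet's theorem gives an integer $J$ such that, for every $v\in U$, some multiple $qv$ with integer $1\le q\le J$ is within $\eta/(2dM)$ of this lattice. Apply Lemma 9 to $Y$ inside $H\cong U$, with radius $dMJ$ and tolerance $\eta/2$. Let $R$ and $S$ be the result.

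Suppose some $n\in Y\cap\mathbb Z^k$ lies outside $N_R(S)$. Let $v_1,\dots,v_d$ be an orthonormal basis of the corresponding subspace $V\subseteq U$. Choose integers $1\le q_i\le J$ and vectors $e_i\in U\cap\mathbb Z^k$ with

$$|e_i-q_iv_i|\le\frac{\eta}{2dM}.$$

The $e_i$ are linearly independent, since $|e_i/q_i-v_i|<1/(2d)$. For $m\in\{0,\dots,M\}^d$, the point $n+\sum m_ie_i$ lies in $H$ and is within $\eta/2$ of $n+\sum m_iq_iv_i$. The latter point lies in $N_{\eta/2}(Y)$ by (6). So (7) shows that $X$ contains an $M$-grid of diameter at most $dM(J+1)$.

Consequently, if $X$ is $dM(J+1)$-free, then $Y\cap\mathbb Z^k\subseteq N_R(S)$. By Lemma 8(d), $Y\cap\mathbb Z^k$ is then $(D_1+2r,D_2)$-colorable, with $D_2$ independent of $T$. Since $X=A\cup(Y\cap\mathbb Z^k)$, Lemma 8(a) completes this step.

**Step 2: Each $T$ lies in some affine subspace of dimension $j$.**

Let $U$ be the span of the integer vectors of length at most $r$ that are parallel to this affine subspace. Every $r$-component of $X$ lies in one translate of $U$. For the given $r$ there are only finitely many possible $U$.

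For each of them, the collection

$$\{T\cap(u+U)\cap\mathbb Z^k:\ T\in\mathcal T,\ u\in\mathbb R^k\}$$

is good, by Step 1 if $\dim U=j$ and by induction otherwise. Take the largest of the resulting values of $D$ and color the $r$-components separately.

**Step 3: The general case.**

Let $T^\circ$ be the set of points of $T$ near which it is a $j$-dimensional $C^1$ submanifold. Write $\operatorname{Tan}(u)$ for its tangent space at $u\in T^\circ$. Define

$$T'=(T\setminus T^\circ)\ \cup\bigcup_{e\in\mathbb Z^k,\ |e|\le r}\big\{u\in T^\circ:\ u+e\in T^\circ,\ \operatorname{Tan}(u)\ne\operatorname{Tan}(u+e)\big\}.$$

Then $\dim T'<j$. Indeed, if the set belonging to some $e$ contained a $j$-dimensional $C^1$ submanifold, the tangent space of that submanifold at $u$ would equal both $\operatorname{Tan}(u)$ and $\operatorname{Tan}(u+e)$.

The tangent space is constant on each $r$-component of $X\setminus T'$. So each such component lies in one member of the definable family

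$$T_V=\{u\in T^\circ:\operatorname{Tan}(u)=V\}.$$

A piecewise $C^1$ path in $T_V$ has velocity in $V$, so it stays in one translate of $V$. By (F1), $T_V$ therefore lies in boundedly many translates of $V$.

The sets $T\cap(u+V)\cap\mathbb Z^k$, with $V$ any $j$-dimensional subspace, form a good collection by Step 2. They are subsets of $X$. By Lemma 8(b), there is $D_1$ such that $X\setminus T'$ is $(r,D_1)$-colorable whenever $X$ is $D_1$-free.

For the given $r$, the sets $T'$ form a definable family of dimension less than $j$. By induction there is $D_2$ such that $X\cap T'$ is $(D_1+2r,D_2)$-colorable whenever $X$ is $D_2$-free. Lemma 8(a) now shows that $D=D_2+2D_1+2r$ works. ∎

### 5.1 Proof of Lemma 8

**(a)** Use the coloring of $A'$ on $A'$, and that of $A$ on $A\setminus A'$. Consider a monochromatic $r$-chain. Each stretch of it outside $A'$ has diameter at most $D_1$. So its points in $A'$ form a monochromatic $(D_1+2r)$-chain, which has diameter at most $D_2$. If there is such a point, every other point of the chain is within $D_1+r$ of one of them. The bound follows.

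**(b)** Apply (a) at most $m-1$ times, using goodness each time at the larger scale that (a) requires.

The remaining parts use the standard brick coloring. For every $\lambda>0$, the space $\mathbb R^m$ can be colored with $m+1$ colors so that each color class is a union of *bricks* of diameter at most $C_m\lambda$ at mutual distances greater than $\lambda$. One obtains it from $m+1$ diagonally shifted cubic lattices by removing neighborhoods of their walls. Each coordinate is close to the walls of at most one of these lattices.

**(c)** Let $D_{\mathcal Y}(\cdot)$ witness the goodness of $\mathcal Y$. Put $D_{-1}=0$, and for $0\le i\le k$ put

$$r_i=D_{i-1}+2r,\qquad D_i=D_{\mathcal Y}(r_i)+2D_{i-1}+2r.$$

Take a brick coloring of $\mathbb R^k$ with $\lambda=r_k$. Let $\rho\ge1$ bound the diameters of the bricks, and set $D=D_k$.

The part of $A$ in a brick of color $i$ lies in a $D$-free member of $\mathcal Y$, so it is $(r_i,D_{\mathcal Y}(r_i))$-colorable. Bricks of color $i$ are more than $r_i$ apart, so the same holds for the part of $A$ in their union. Combine the $k+1$ parts using (a).

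**(d)** By repeated use of (F3), $S$ is a union of boundedly many $1$-Lipschitz graphs over subsets of subspaces $V$ of dimension at most $d-1$. For one graph, color $V$ with at most $d$ colors by bricks with $\lambda=r$. Pull this coloring back by orthogonal projection.

A monochromatic $r$-chain projects into one brick. The part of the $R$-neighborhood of the graph that lies over a brick has diameter bounded in terms of $d$, $r$ and $R$. This holds for every $r$, so (a) combines the graphs. ∎

### 5.2 Proof of Lemma 9

Call $u\in Y$ *bad* if no $d$-dimensional subspace satisfies (6). For $i=j,j-1,\dots,d-1$ we construct a number $R_i$ and a definable family of sets $S_i$ of dimension at most $i$, such that all bad points lie in $N_{R_i}(S_i)$. Start with $S_j=\mathbb R^j$ and $R_j=1$.

Suppose $S_i$ is given and $i\ge d$. Fix a finite $\eta/4$-net of $B(0,R_i)$. For each point $a$ of the net put

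$$S^a=\{p\in S_i:\ p+a\in N_{\eta/4}(Y)\}.$$

Decompose each $S^a$ by (F3), in dimension $i$, with $\epsilon=\min\{1,\eta/(2\rho)\}$. Let $S_{i-1}$ be the union of all the lower-dimensional parts and of the frontiers of all the graphs. Its dimension is less than $i$.

Let $u$ be bad. Choose $p\in S_i$ with $|u-p|\le R_i$, and a net point $a$ with $|u-p-a|\le\eta/4$. Then $p\in S^a$.

Suppose $p\notin N_{2\rho}(S_{i-1})$. Then $p$ lies on one of the graphs, over an open subset $O$ of an $i$-dimensional subspace $V$. The set $O$ contains the closed ball of radius $\rho$ about the projection of $p$. Otherwise, following a segment up to its first point outside $O$ would give a frontier point of the graph within $2\rho$ of $p$.

So for each $v\in V$ with $|v|\le\rho$ there is $p'\in S^a$ with $|p+v-p'|\le\epsilon\rho\le\eta/2$. Then

$$|u+v-(p'+a)|\le\tfrac34\eta\qquad\text{and}\qquad p'+a\in N_{\eta/4}(Y).$$

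Hence (6) holds for every $d$-dimensional subspace of $V$, although $u$ is bad.

Therefore $p\in N_{2\rho}(S_{i-1})$, and we can take $R_{i-1}=R_i+2\rho$. The lemma follows with $S=S_{d-1}$ and $R=R_{d-1}$. ∎

## 6 Conclusion

A continuous network of fixed size, built from tame and periodic neurons, can be universal on $[0,1]^d$ exactly when it is allowed at least $2d+1$ phases. The expectation that a few EUAF neurons suffice is therefore correct with $2d+2$ neurons and false with $2d$. No fixed number of conventional neurons and no amount of parameter precision can replace a missing phase.

It remains open whether $2d+1$ individual EUAF neurons suffice. We expect that they do not, because a triangular wave does not reveal whether it is rising or falling, and Theorem 2 spends its extra neuron on this information. Our lower bound also relies on compactness. An effective version of Proposition 5 would be a first step toward quantifying how fast a network with at most $2d$ phases must grow.
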